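# Generation Times of First Hitting Diffusion Models on Convex, Boolean and Categorical Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A first hitting diffusion model (FHDM) runs until it reaches the data domain, so different samples take different times. We ask which samples take longer, and by how much. Suppose the data lie on the boundary of a convex body $V\subset\mathbb R^d$, $d\ge3$, and the model starts from $z\in V$. We prove that the mean time to generate $x$ is between $1/10$ and $1+O(\sqrt{\log d/d})$ times $|x-z|/\sqrt\lambda$. Here $\lambda$ is the first Dirichlet eigenvalue of the part of $V$ inside the ball with diameter $[z,x]$. The constants are absolute, and the upper one is asymptotically attained by the spherical model. Given the sample, the relative fluctuation of the time is $O(d^{-1/2})$, and we find the optimal bound on the variance of its logarithm. As a consequence, the largest mean lifetime of conditioned Brownian motion in $V$ is comparable to $\operatorname{diam}V/\sqrt{\lambda(V)}$. This extends the planar estimates of Cranston–McConnell and Xu for convex domains to every dimension, with no loss in the dimension. For Boolean and categorical models the time is logarithmic in the distance.

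## 1 Introduction

Most diffusion generative models give every sample the same amount of time. The first hitting models of Ye, Wu and Liu [1] instead stop a diffusion when it reaches a set $\Omega$ carrying the data. One motivation in [1] is that the running time can then adapt to the instance. Its authors suggest that points far from the initialization receive more time, and they observe moderate hitting times in experiments. They leave unexamined how the time depends on the sample.

The training procedure of FHDM makes this a precise question. An exactly trained model is a mixture of bridges, so the time spent on a sample $x$ is the lifetime of Brownian motion conditioned to exit at $x$. Such lifetimes are well understood in the plane. In higher dimension, the estimates we know for general convex domains have constants that depend on the dimension and on the shape. They do not say whether a corner takes longer than a face, or how the time scales with $d$.

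In this work we answer the question for all convex bodies, starting points and samples, with absolute constants. The time does adapt to the instance, but up to a constant factor it depends on the sample only through its distance from the start. In high dimension it is also nearly a deterministic function of the sample. Thus an FHDM behaves like a fixed-time model with a sample-dependent horizon, and we determine the order of that horizon.

## 2 Main Framework

### 2.1 First Hitting Bridges

Let $V\subset\mathbb R^d$ be bounded, open and convex, with $d\ge3$. Put $\Omega=\partial V$ and fix $z\in V$. Let $p_t$ be the transition density of standard Brownian motion killed on $\Omega$, and let $G=\int_0^\infty p_t\,dt$. For $x\in\Omega$, the normalized Poisson (Martin) kernel is $h_x(w)=\lim_{y\to x}G(w,y)/G(z,y)$. The bridge to $x$ starts from $z$ and is stopped at the hitting time $\tau$ of $\Omega$:
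$$\mathbb Q^x:\quad dZ_t=\nabla\log h_x(Z_t)\,dt+dW_t,\qquad \mathbb Q^x(\tau>t)=\int_Vp_t(z,w)h_x(w)\,dw. \tag{1}$$

For a data distribution $\Pi^*$, the minimizer of the FHDM loss with Brownian baseline is $\mathbb Q^{\Pi^*}=\int\mathbb Q^x\,\Pi^*(dx)$ [1]. Given that this model outputs $x$, its running time therefore has the law of $\tau$ under $\mathbb Q^x$, whatever $\Pi^*$ is.

We write $\mathbb E^x$ for expectation under $\mathbb Q^x$, and $\lambda(D)$ for the first Dirichlet eigenvalue of $-\Delta$ on $D$. The letter $C$ denotes absolute constants.

**Example 1 (Sphere Hitting).** For the unit ball and $z=0$, symmetry gives $\mathbb E^x\tau=1/d$ for every $x$.

**Example 2 (Hyperplane Hitting).** If $V$ is replaced by a half-space, the reflection principle shows that $\tau$ has density proportional to $t^{-d/2-1}e^{-|x-z|^2/2t}$. That is, $|x-z|^2/\tau$ has the $\chi^2_d$ distribution.

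### 2.2 The Time Spent on a Sample

Let $B_{z,x}$ be the open ball having the segment $[z,x]$ as a diameter. Define
$$T(x)=\frac{|x-z|}{\sqrt{\lambda(V\cap B_{z,x})}}.$$

**Theorem 1.** *There is $\kappa_d=1+C\sqrt{\log d/d}$ such that, for all $V$, all $z\in V$ and all $x\in\Omega$,*
$$\tfrac1{10}\,T(x)\ \le\ \mathbb E^x\tau\ \le\ \kappa_d\,T(x).$$

In Example 1 we have $B_{z,x}\subset V$ and $T(x)=1/(2j_{d/2-1})$, where $j_{d/2-1}\sim d/2$ is the first zero of the Bessel function $J_{d/2-1}$. So the limiting upper constant $1$ cannot be lowered. We do not claim that $1/10$ is optimal.

The probability of $x$ does not enter $T(x)$. Nor, up to a constant factor, does the shape of $\Omega$ near $x$.

**Corollary 2 (Only Distance Matters).** *Let $x,x'\in\Omega$ and $r=|x'-z|/|x-z|\ge1$. Then*
$$\frac{r}{20\kappa_d}\le\frac{\mathbb E^{x'}\tau}{\mathbb E^x\tau}\le20\kappa_d\,r^2 .$$

**Corollary 3 (Worst Case).** *With the supremum over all starting points and data distributions,*
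$$\frac1{18}\,\frac{\operatorname{diam}V}{\sqrt{\lambda(V)}}\ \le\ \sup_{z,\Pi^*}\mathbb E_{\mathbb Q^{\Pi^*}}\tau\ \le\ \kappa_d\,\frac{\operatorname{diam}V}{\sqrt{\lambda(V)}}.$$

**Idea of the proof.** We study the bridge at its most likely duration $t$, where $\partial_tp_t=0$. This identity has three consequences.

- The bridge stays in $B_{z,x}$ in mean square.
- The square root of its midpoint density has Dirichlet energy at most $|x-z|^2/t^2$. Using it as a test function for $\lambda(V\cap B_{z,x})$ bounds $t$ from above.
- The bridge can be compared with a stationary diffusion in $V\cap B_{z,x}$, driven by the same noise at a suitably varying amplitude. This bounds $t$ from below.

All proofs are in the appendix.

### 2.3 Fluctuation of the Hitting Time

The half-space turns out to be both the slowest and the most random convex domain.

**Theorem 4.** *Under $\mathbb Q^x$, the density of $|x-z|^2/\tau$ is the $\chi^2_d$ density times a nondecreasing log-concave function. Moreover:*

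1. *$\tau$ is stochastically dominated by $|x-z|^2/\chi_d^2$.*
2. *$\operatorname{Var}(\log\tau)\le\sum_{j\ge0}(d/2+j)^{-2}\le2/(d-1)$. The first bound is optimal for every $d$.*
3. *$\mathbb E^x|\tau-\mathbb E^x\tau|\le Cd^{-1/2}\,\mathbb E^x\tau$.*

### 2.4 Boolean and Categorical Hitting

In the Boolean model, each coordinate of a Brownian motion in $[0,1]^d$ freezes on reaching $0$ or $1$. The categorical model has the same bridges [1]. These processes continue after touching the boundary, so Theorem 1 does not apply. An elementary calculation covers them.

**Proposition 5.** *For the Boolean bridge from $z\in(0,1)^d$ to $x\in\{0,1\}^d$,*
$$\Big|\,\mathbb E^x\tau-\frac2{\pi^2}\log\big(1+\|x-z\|_1\big)\Big|\le C .$$

## 3 Related Work

**Generative Models with a Random Horizon.** Bienewald and Trottner [2] prove nearly minimax statistical rates for spherical FHDM. Christensen, Kallsen, Strauch and Trottner [3] construct other models with a random horizon and propose the denoising time as a measure of distance to the data. Our question, how the geometry of the domain determines the time, is complementary to these.

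**Lifetime of Conditioned Brownian Motion.** Cranston and McConnell [4] bound the mean lifetime in a planar domain by a constant times its area. They also show that it can be infinite in a bounded domain of $\mathbb R^3$, so some geometric hypothesis is needed in Theorem 1. Xu [5] proves the matching lower bound for planar convex domains. For these the area is comparable to $\operatorname{diam}V/\sqrt{\lambda(V)}$, so [4, 5] are the closest predecessors of Corollary 3. Finer planar results use conformal maps [6, 7].

For $d\ge3$, finiteness is known in Lipschitz and rougher domains [8, 9]. Two-sided heat kernel bounds are also available [10, 11], with constants depending on the dimension and on the eccentricity or smoothness of $V$. We know of no earlier two-sided lifetime estimate that is uniform in both the dimension and the body.

**Convexity and Bridges.** Log-concavity of Dirichlet heat kernels is due to Brascamp and Lieb [12]. Its combination with scaling goes back to Borell; see [13] and, recently, [14]. From [13] we also take the idea of comparing diffusions driven by one noise at different amplitudes. The martingale property of the optimal drift is familiar from the Föllmer process [15]. Contraction of bridges under synchronous coupling appears in [16], and our midpoint identity is a form of energy conservation for Schrödinger bridges [17]. We claim no novelty for Lemmas 6(a), 6(b) and 7, which we prove for completeness.

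## 4 Case Studies

The following are consequences of the theorems; we report no numerical experiments. In the first two, $z=0$ and $R=|x|$. By (8) below, we may replace $B_{z,x}$ by $B(0,R)$.

**Surface of a cube.** Let $V=(-1,1)^d$. Then $V\cap B(0,R)$ lies between the cube of half-side $R/\sqrt d$ and the ball $B(0,R)$. Both have eigenvalue of order $d^2/R^2$, so $\mathbb E^x\tau\asymp R^2/d$. A vertex takes of order $d$ times longer than the center of a face.

**A thin body.** Let $V=(-\epsilon,\epsilon)\times B^{d-1}$, with $\epsilon\le1$ and $B^{d-1}$ the unit ball. The eigenvalue has order $\epsilon^{-2}+d^2/R^2$, so $\mathbb E^x\tau\asymp\min(R^2/d,\ \epsilon R)$. Both exponents in Corollary 2 therefore occur.

**Discarding long runs.** Suppose runs longer than $t_0$ are discarded, as considered in [1]. The output law is then proportional to $\mathbb Q^x(\tau\le t_0)\,\Pi^*(dx)$. Fix $\delta\in(0,1)$. By Theorem 4(3), the weight is within $C/(\delta\sqrt d)$ of $1$ when $\mathbb E^x\tau\le(1-\delta)t_0$, and within the same distance of $0$ when $\mathbb E^x\tau\ge(1+\delta)t_0$. In high dimension, a time budget acts as a hard filter on the data.

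## 5 Conclusion

On a convex body, the generation time of a first hitting model is given, up to absolute constants, by one distance and one eigenvalue. Given the sample, it is sharply concentrated. The best lower constant in Theorem 1 remains open.

Our results concern the exact model in continuous time. By Pinsker's inequality, the probability bounds, averaged over $\Pi^*$, transfer to a learned model $\mathbb P^\theta$ with error at most $\sqrt{\mathrm{KL}(\mathbb Q^{\Pi^*}\|\mathbb P^\theta)/2}$. We do not treat discretization.

## A Appendix

### A.1 Standard Tools

We use four published facts.

**(F1)** Wiener measure $\gamma$ is log-concave [18]. If Borel sets of paths satisfy $A\supset(1-\theta)A_0+\theta A_1$, then $\gamma(A)\ge\gamma(A_0)^{1-\theta}\gamma(A_1)^\theta$.

**(F2)** Suppose a probability density is $e^{-|w-m|^2/2v}$ times a log-concave function. Then every $1$-Lipschitz $F$ satisfies $\Pr(F\ge\mathbb EF+a)\le e^{-a^2/2v}$ for $a\geq 0$ [19].

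**(F3)** Since $V$ is a bounded Lipschitz domain, the limit defining $h_x$ exists [20], and the 3G inequality holds [21]:
$$G(z,w)G(w,y)/G(z,y)\le C_V\big(|z-w|^{2-d}+|w-y|^{2-d}\big).$$
Also, for fixed $z,y\in V$, the ratio $p_s(z,w)/p_{s'}(y,w)$ is bounded over $w\in V$ and $s,s'$ in a compact subset of $(0,\infty)$ [22]. These facts serve only to justify limits and integrability, so their constants never enter our bounds.

**(F4)** Suppose $U>0$ has density $u^{p-1}$ times a log-concave function, with $p\ge1$. Then $\operatorname{Var}(\log U)\le\sum_{j\ge0}(p+j)^{-2}$, with equality for the Gamma law of shape $p$ [23].

A homothety with ratio below one and center in $\overline V$ maps $V$ into itself. Hence, for $o\in V$ and $r\le r'$,
$$\lambda(V\cap B(o,r'))\le\lambda(V\cap B(o,r))\le(r'/r)^2\,\lambda(V\cap B(o,r')). \tag{2}$$

### A.2 Bridges of Fixed Duration

For $y\in V$, let $S_y(u)$ be the probability that the Brownian bridge from $z$ to $y$ of duration $1/u$ stays in $V$. Then
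$$p_{1/u}(z,y)=(u/2\pi)^{d/2}\,e^{-|y-z|^2u/2}\,S_y(u). \tag{3}$$

**Lemma 6.**

(a) *$S_y(u)$ is log-concave in $y$.*

(b) *$S_y(u)$ is nondecreasing and log-concave in $u$.*

(c) *Let $x\in\Omega$, $\epsilon>0$ and $y_\epsilon(u)=x+(\epsilon/u)(z-x)$. Then $u\mapsto S_{y_\epsilon(u)}(u)$ is nondecreasing and log-concave on $(\epsilon,\infty)$.*

*Proof.* At the fraction $v/(1+v)$ of its duration, the bridge can be written as $(z+vy+u^{-1/2}W_v)/(1+v)$. Convexity gives $(1+v)V=V+vV$. By Brownian scaling,
$$S_y(u)=\Pr\big(W_v\in(V-z)+v\,u(V-y)\ \text{ for all }v\ge0\big).$$
The right side increases with the convex set $u(V-y)$. By (F1), it is log-concave under Minkowski combinations of that set. This gives (a) and (b).

For (c), note that $u(V-y_\epsilon(u))=(u-\epsilon)(V-x)+\epsilon(V-z)$. This set is Minkowski affine in $u$, and it increases with $u$ because $0\in\overline V-x$. ∎

For $y\ne z$, the function (3) is strictly log-concave in $u$ and vanishes at both ends. So $t\mapsto p_t(z,y)$ is unimodal, with a unique maximizer $t_y$. The Gaussian factor decreases for $t>|y-z|^2/d$, and $S_y(1/t)$ is nonincreasing. Therefore
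$$t_y\le|y-z|^2/d. \tag{4}$$

Let $X$ be the bridge from $z$ to $y$ of duration $t$, conditioned to stay in $V$. Put $g_s(w)=p_{t-s}(w,y)$. Then $X_s$ has density $p_s(z,\cdot)\,g_s/p_t(z,y)$, and
$$dX_s=b_s\,ds+dW_s,\qquad b_s=\nabla\log g_s(X_s).$$
The solution is strong, since the drift is smooth in $V$ and $X$ does not reach $\Omega$. By Lemma 6(a) and symmetry of the kernel,
$$w\mapsto\log g_s(w)+\frac{|w-y|^2}{2(t-s)}\quad\text{is concave.} \tag{5}$$

**Lemma 7.** *For $z,z',y\in V$ and $t>0$, we have $|\nabla_y\log p_t(z,y)-\nabla_y\log p_t(z',y)|\le|z-z'|/t$.*

*Proof.* Drive the bridges $X,X'$ from $z,z'$ to $y$ by the same noise. By (5),
$$\frac d{ds}|X_s-X'_s|^2\le-\frac{2|X_s-X_s'|^2}{t-s}.$$
Hence $|X_{t-\eta}-X'_{t-\eta}|\le\eta|z-z'|/t$. On the other hand, as $\eta\to0$,
$$\mathbb EX_{t-\eta}-y=\int(w-y)\,p_\eta(y,w)\frac{p_{t-\eta}(z,w)}{p_t(z,y)}\,dw=\eta\,\nabla_y\log p_t(z,y)+o(\eta).$$
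This follows by Taylor expansion, because $p_\eta(y,\cdot)$ is exponentially close in $L^1$ to the Gaussian density. Subtract the same formula for $X'$ and divide by $\eta$. ∎

### A.3 The Most Likely Duration

Throughout this subsection, $y\in V\setminus\{z\}$, $t=t_y$, $R=|y-z|$ and $m=(y+z)/2$. We define $T(y)$ by the same formula as $T(x)$. Put
$$\nu_s=|\mathbb Eb_s|,\qquad\omega_s^2=\mathbb E|b_s-\mathbb Eb_s|^2,\qquad e_s=\mathbb E|b_s|^2=\nu_s^2+\omega_s^2.$$

We first record three bounds, valid locally uniformly in $s\in(0,t)$.

- By (F3), $e_s$ is at most a constant times $\int|\nabla g_s|^2$, so it is bounded.
- The mean of $|\Delta g_s/g_s|(X_s)$ is at most $\|p_s(z,\cdot)\|_2\|\Delta g_s\|_2/p_t(z,y)$, so it is bounded.
- By (5), $\omega_s^2\ge t^{-2}\,\mathbb E|X_s-\mathbb EX_s|^2$, so $\omega_s$ is bounded away from zero.

The mean of $(\Delta g_s/g_s)(X_s)$ is $2\partial_t\log p_t(z,y)$, which vanishes at $t=t_y$. Thus
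$$\mathbb E\,\Delta\log g_s(X_s)=-e_s. \tag{6}$$

**Lemma 8.** *Let $[s_0,s_1]\subset(0,t)$. Let $Y$ be an adapted process on this interval, confined to a compact subset of $V$, with $dY_s=a_s\,ds+\sigma_s\,dW_s$. Assume that $\sigma_s$ is a bounded deterministic scalar and $\int\mathbb E|a_s|^2ds<\infty$. Then $\zeta(s)=\mathbb E[b_s\cdot(X_s-Y_s)]$ satisfies*
$$\zeta(s_1)-\zeta(s_0)\ge\int_{s_0}^{s_1}\big(\sigma_se_s-\mathbb E[b_s\cdot a_s]\big)\,ds.$$

*Proof.* Since $\partial_sg_s+\frac12\Delta g_s=0$, Itô's formula gives $db_s=\nabla^2\log g_s(X_s)\,dW_s$. So $N_s=b_s\cdot(X_s-Y_s)$ can be written as $N_{s_0}+\int_{s_0}^sD_r\,dr+M_s$, where $M$ is a local martingale starting from zero and
$$D_s=|b_s|^2-b_s\cdot a_s+(1-\sigma_s)\,\Delta\log g_s(X_s).$$
The variables $N_{s_0}$, $N_{s_1}$ and $\int|D_s|ds$ are integrable by the bounds above.

Concavity of $\log g_s$ gives $N_s\le\log g_s(X_s)-\log g_s(Y_s)$. This is bounded above by a constant, because $Y$ stays in a compact subset of $V$. Hence $M$ is bounded above by an integrable variable, and Fatou's lemma gives $\mathbb EM_{s_1}\ge0$. Finally, $\mathbb ED_s=\sigma_se_s-\mathbb E[b_s\cdot a_s]$ by (6). ∎

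For $o\in V$, let $\psi_o(s)=\frac12\mathbb E|X_s-o|^2$. It is continuous on $[0,t]$, and Itô's formula gives $\psi_o'=\mathbb E[b_s\cdot(X_s-o)]+d/2$. Lemma 8 with $Y\equiv o$ shows that $\psi_o$ is convex. Taking $o=m$, we obtain
$$\mathbb E|X_s-m|^2\le R^2/4,\qquad0\le s\le t. \tag{7}$$

**Proposition 9.** *We have $t_y\le R/\sqrt{\lambda(V)}$ and $t_y\le(1+C\sqrt{\log d/d})\,T(y)$.*

*Proof.* Let $f=p_{t/2}(z,\cdot)$ and $g=p_{t/2}(y,\cdot)$, both in $H_0^1(V)$. The midpoint $X_{t/2}$ has density $\rho=fg/p_t(z,y)$. By Lemma 7, $\log(g/f)$ is $(2R/t)$-Lipschitz. In particular $\sqrt\rho$, a multiple of $f\sqrt{g/f}$, lies in $H^1_0(V)$.

Since $\int\nabla f\cdot\nabla g=-2\partial_tp_t(z,y)=0$, we may change the sign of the cross term:
$$\int|\nabla\sqrt\rho|^2=\frac14\int|\nabla\log f+\nabla\log g|^2\rho=\frac14\int|\nabla\log f-\nabla\log g|^2\rho\le\frac{R^2}{t^2}.$$
This proves the first claim.

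To localize, note that by (3) and Lemma 6(a), $\rho$ is $e^{-2|w-m|^2/t}$ times a log-concave function. Let $k=\frac12\sqrt{\log d}$. By (7) and (F2), the mass of $\rho$ outside $B(m,R/2+k\sqrt t)$ is at most $e^{-2k^2}=d^{-1/2}$.

Choose a cutoff $0\le\chi\le1$ with $|\nabla\chi|\le t^{-1/2}$, equal to $1$ on that ball and to $0$ outside $B(m,R/2+(k+1)\sqrt t)$. The test function $\chi\sqrt\rho$ and (2) give
$$\sqrt{\lambda(V\cap B_{z,y})}\le\Big(1+\frac{2(k+1)\sqrt t}R\Big)\,\frac{R/t+t^{-1/2}}{(1-d^{-1/2})^{1/2}}.$$
By (4), $\sqrt t/R\le d^{-1/2}$. So the right side is at most $(1+C\sqrt{\log d/d})\,R/t$. ∎

**Proposition 10.** *We have $t_y\ge\frac3{20}\,T(y)$.*

*Proof.* Let $D$ be a smooth domain with closure in $V\cap B_{z,y}$. Let $\varphi>0$ be its first eigenfunction, with $\int\varphi^2=1$, and put $L=\sqrt{\lambda(D)}$.

*Step 1: the comparison process.* Fix a small $\eta>0$. On $I=[\eta,t-\eta]$, solve
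$$dY_s=\sigma_s^2\,\nabla\log\varphi(Y_s)\,ds+\sigma_s\,dW_s,\qquad\sigma_s=\frac{e_s}{2L\omega_s},$$
where $Y_\eta$ has density $\varphi^2$ and is independent of $W$. This is a deterministic time change of the ground state diffusion in $D$. It therefore stays in $D$ and has density $\varphi^2$ at all times.

In particular, $\nabla\log\varphi(Y_s)$ has mean zero and second moment $L^2$. By Cauchy–Schwarz, the integrand in Lemma 8 is at least
$$\sigma_se_s-\sigma_s^2\omega_sL=\frac{q(\nu_s,\omega_s)^3}{4L},\qquad\text{where }\ q(\nu,\omega)=\frac{(\nu^2+\omega^2)^{2/3}}{\omega^{1/3}}.$$
Apply Lemma 8 on $[s,t-s]$ and integrate over $s\in[\eta,t/2]$. With $\theta(s)=\min(s,t-s)-\eta$, this gives
$$\frac1{4L}\int_I\theta\,q(\nu_s,\omega_s)^3\,ds\ \le\ \int_{t/2}^{t-\eta}\zeta-\int_\eta^{t/2}\zeta\ =:\ J.$$

*Step 2: an upper bound on $J$.* Let $\bar y=\mathbb EY_s$ and $v^2=\mathbb E|Y_s-\bar y|^2$, which depend only on $D$. Put $w=\int_I\omega_s\,ds$. We have
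$$\zeta=\psi_{\bar y}'-d/2-\mathbb E[b_s\cdot(Y_s-\bar y)],$$
and the last term is at most $v\omega_s$ in absolute value. The terms $d/2$ cancel in $J$, and $\psi_{\bar y}(t/2)\ge0$. So
$$J\le\psi_{\bar y}(\eta)+\psi_{\bar y}(t-\eta)+vw.$$
Since $D\subset B_{z,y}$, we have $|\bar y-m|^2+v^2\le R^2/4$. Therefore
$$\psi_{\bar y}(0)+\psi_{\bar y}(t)=R^2/4+|\bar y-m|^2\le R^2/2-v^2.$$
Using $vw-v^2\le w^2/4$, we get $4J\le2R^2+w^2+o(1)$ as $\eta\to0$.

*Step 3: a lower bound on $J$.* The function $q(\nu,\omega)=\omega\,(1+\nu^2/\omega^2)^{2/3}$ is the perspective of a convex function. It is thus convex and homogeneous of degree one, and it increases with $\nu\ge0$. Moreover,
$$\int_I\nu_s\,ds\ge R_\eta:=|\mathbb EX_{t-\eta}-\mathbb EX_\eta|,\qquad R_\eta\to R.$$
Jensen's and Hölder's inequalities, together with $(\int_I\theta^{-1/2})^2\le8t$, give
$$\frac{(R_\eta^2+w^2)^2}{w}=q(R_\eta,w)^3\le\Big(\int_Iq\Big)^3\le8t\int_I\theta q^3\le32\,tLJ.$$

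*Step 4: conclusion.* For every real $a$,
$$5(1+a^2)^2-6a(2+a^2)=a^2(5a^2-6a+2)+(8a^2-12a+5)>0,$$
because both quadratics have negative discriminant. Taking $a=w/R_\eta$ and combining Steps 2 and 3 yields
$$\tfrac65R_\eta\,(2R_\eta^2+w^2)\le8tL\,\big(2R^2+w^2+o(1)\big).$$
The ratio of the two parentheses tends to $1$ uniformly in $w$. Hence $tL\ge3R/20$. Now let $D$ exhaust $V\cap B_{z,y}$. ∎

### A.4 Passing to the Boundary

**Lemma 11.** *Let $x\in\Omega$. As $y\to x$, the functions $S_y/G(z,y)$ converge locally uniformly on $(0,\infty)$ to a positive function $k_x$. Under $\mathbb Q^x$, the time $\tau$ has density*
$$f_x(t)=(2\pi t)^{-d/2}e^{-|x-z|^2/2t}\,k_x(1/t).$$
*Furthermore, $k_x(u)/u$ is nondecreasing and log-concave.*

*Proof. Step 1: weak convergence.* Let $f_y(t)=p_t(z,y)/G(z,y)$, a probability density in $t$. For $\alpha>0$ put $G_\alpha=\int e^{-\alpha t}p_t\,dt\le G$. The semigroup property gives
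$$\int_0^\infty(1-e^{-\alpha t})f_y(t)\,dt=\alpha\int_VG_\alpha(z,w)\frac{G(w,y)}{G(z,y)}\,dw.$$
By the 3G inequality the integrands on the right are uniformly integrable. The limit as $y\to x$ is $\alpha\int G_\alpha(z,\cdot)h_x$, which equals $\mathbb E^x(1-e^{-\alpha\tau})$ by (1). The same inequality gives $\mathbb E^x\tau=\int G(z,\cdot)h_x<\infty$. So $f_y\,dt$ converges weakly to the law of $\tau$, a probability measure on $(0,\infty)$.

*Step 2: convergence of densities.* The functions $S_y/G(z,y)$ are nondecreasing. By (3) and $\int f_y=1$, they are locally bounded uniformly as $y\to x$. Helly's theorem gives pointwise subsequential limits, which are nondecreasing and log-concave.

By dominated convergence, any such limit yields a density of $\tau$ through the stated formula. Since $\mathbb Q^x(\tau>t)>0$ for all $t$, the limit is everywhere positive. It is therefore continuous, and hence unique. Monotonicity makes the convergence locally uniform. A diagonal argument also shows that $k_x(u)$ is continuous in $x$.

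*Step 3: the factor $u$.* By continuity in $x$, it suffices to prove the last assertion for a dense set of $x$. We may thus assume that some ball in $V$ is tangent to $\Omega$ at $x$, as holds for any nearest boundary point to an interior point. Let $n$ be the inner normal at $x$.

Consider the functions $w\mapsto G(z,x+\epsilon w)/\epsilon$. They are harmonic on sets that exhaust the half-space $\{w\cdot n>0\}$ as $\epsilon\to0$. Comparison with the Green function of the supporting half-space bounds them by a fixed multiple of $w\cdot n$. Hopf's lemma bounds them away from zero at $w=n$. By reflection and Liouville's theorem, every subsequential limit is a positive multiple of $w\cdot n$.

Consequently $G(z,y_\epsilon(u))/G(z,y_\epsilon(1))\to1/u$, and
$$\frac{S_{y_\epsilon(u)}(u)}{G(z,y_\epsilon(1))}\longrightarrow\frac{k_x(u)}u .$$
By Lemma 6(c), the left side is nondecreasing and log-concave in $u$. So is the limit. ∎

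### A.5 Proofs of the Main Results

Write $R=|x-z|$.

**Proof of Theorem 1 and Theorem 4(3).** The density $f_x$ is strictly log-concave in $1/t$ and has a unique maximizer $t_x$. The unimodal densities $f_y$ converge locally uniformly to $f_x$, so $t_y\to t_x$.

Also $T(y)\to T(x)$ by (2), since $B_{z,y}$ lies between the balls of radii $R/2\pm|x-y|$ centered at $(x+z)/2$. Propositions 9 and 10 now give
$$\tfrac3{20}T(x)\le t_x\le\big(1+C\sqrt{\log d/d}\big)T(x),\qquad t_x\le R/\sqrt{\lambda(V)}.$$

It remains to compare the mean with $t_x$. By Lemma 11, $\tau/t_x$ has density $s^{-d/2-1}e^{F(1/s)}$ with $F$ concave. This density is maximal at $s=1$, so $-(d/2+1)$ is a supergradient of $F$ at $1$.

Let $\xi=(d+2)/\chi_d^2$, whose density is proportional to $s^{-d/2-1}e^{-(d/2+1)/s}$. The likelihood ratio of $\tau/t_x$ to $\xi$ is then nondecreasing on $(0,1]$ and nonincreasing on $[1,\infty)$. Conditioned on lying on either side of $1$, the variable $\tau/t_x$ is therefore stochastically closer to $1$ than $\xi$ is.

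We have $\mathbb E|\xi-1|\le Cd^{-1/2}$ for $d\ge3$. By the central limit theorem, $\Pr(\xi\le1)$ and $\Pr(\xi\ge1)$ are bounded below. Hence
$$\mathbb E^x|\tau/t_x-1|\le Cd^{-1/2}.$$
This proves the upper bound in Theorem 1, and also $\mathbb E^x\tau\le\kappa_dR/\sqrt{\lambda(V)}$.

Given $\xi\le1$, the variable $1/\xi$ has density proportional to $u^{d/2-1}e^{-(d/2+1)u}$ on $[1,\infty)$. Its logarithmic derivative is at most $-2$, so its mean is at most $3/2$. By Jensen's inequality,
$$\mathbb E^x\tau\ge t_x\,\mathbb E[\xi\mid\xi\le1]\ge\tfrac23t_x\ge\tfrac1{10}T(x).$$
The last two displays also give Theorem 4(3). ∎

**Proof of the rest of Theorem 4.** By Lemma 11, $1/\tau$ has density proportional to
$$u^{d/2-1}e^{-R^2u/2}\cdot k_x(u)/u.$$
This is the first assertion. A monotone likelihood ratio gives part 1. Fact (F4) with $p=d/2$ gives the variance bound, and by convexity the sum is at most $\int_{(d-1)/2}^\infty s^{-2}ds=2/(d-1)$.

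For optimality, take balls tangent at $x$ that increase to a half-space containing $z$. Their heat kernels and normalized Poisson kernels converge to those of the half-space. Fatou's lemma in (1) gives $\liminf\mathbb Q^x(\tau>t)\ge\Pr(R^2/\chi^2_d>t)$, and part 1 gives the reverse inequality. So $\tau$ converges in law to $R^2/\chi_d^2$, which attains equality in (F4). Lower semicontinuity of the variance completes the proof. ∎

**Proof of Corollary 2.** We have $B_{z,x}\subset B(z,R)$. The homothety with center $x$ and ratio $1/2$ maps $V\cap B(z,R)$ into $V\cap B_{z,x}$. Thus
$$\lambda(V\cap B(z,R))\le\lambda(V\cap B_{z,x})\le4\,\lambda(V\cap B(z,R)). \tag{8}$$
Together with (2), this gives $r/2\le T(x')/T(x)\le2r^2$. Apply Theorem 1. ∎

**Proof of Corollary 3.** The supremum equals $\sup_{z,x}\mathbb E^x\tau$, and the upper bound was obtained in the proof of Theorem 1.

For the lower bound, let $\ell=\operatorname{diam}V$ and $m=(x+z)/2$. By the parallelogram law, every $w\in V$ satisfies $|w-m|^2\le\ell^2-R^2/4$. So (2) gives $\lambda(V\cap B_{z,x})\le(4\ell^2/R^2-1)\,\lambda(V)$. Choose $z,x$ with $R\to\ell$, apply Theorem 1, and use $10\sqrt3<18$. ∎

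**Proof of Proposition 5.** Under the bridge the coordinates are independent, and $\tau=\max_i\tau_i$. Put $a_i=|x_i-z_i|$. Formula (1) on the unit interval gives
$$\mathbb Q^x(\tau_i>t)=\frac2{\pi(1-a_i)}\sum_{k\ge1}\frac{\sin k\pi a_i}k\,e^{-k^2\pi^2t/2}.$$
For $a\in[0,1]$ we have $|\sin k\pi a|\le k\sin\pi a$ and $\pi a(1-a)\le\sin\pi a\le4a(1-a)$. So for $t\ge1$ this probability lies between $a_ie^{-\pi^2t/2}$ and $3a_ie^{-\pi^2t/2}$. With $A=\|x-z\|_1$, independence gives
$$1-\exp\big(-Ae^{-\pi^2t/2}\big)\le\mathbb Q^x(\tau>t)\le\min\big(1,\,3Ae^{-\pi^2t/2}\big),\qquad t\ge1.$$
Both sides integrate to $\frac2{\pi^2}\log(1+A)+O(1)$, and the interval $[0,1]$ contributes at most $1$. ∎
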